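# ON THE VARIATION OF THE TRAJECTORIES OF THE METHOD OF GENERALIZED STOCHASTIC GRADIENTS

Claude

*Autonomous unpublished manuscript*

The almost sure convergence of the projected stochastic subgradient method, with square-summable steps $\rho_s$, was proved by Ermol'ev [1] for solvable convex problems in $R^n$. Under the same hypotheses we show that the whole trajectory is dominated by its noise. Over every interval of time, the displacement is at most the norm of the accumulated noise plus the square root of the increment of one bounded increasing sequence. The mean limit of that sequence has a bound polynomial in $n$. It follows that the trajectory has finite variation with the gauge $\delta^2/\ln\ln(1/\delta)$, and finite square variation if $\sum\rho_s^2\ln\ln s<\infty$. Examples show that the gauge cannot be enlarged by a factor tending to infinity and that, for nonincreasing steps, the last condition cannot be weakened.

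## FUNDAMENTAL DEFINITIONS

Let $D\subset R^n$ be closed, and let $F$ be a continuous function attaining its minimum over $D$ at a point $x^*$. A filtration $\{\mathcal F_s\}$ is fixed, and $\mathbf E_s$ denotes expectation given $\mathcal F_s$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

The variation of a sequence $x=\{x^s\}$ with gauge $\varphi$ is
$$V_\varphi(x)=\sup\sum_j\varphi(\|x^{s_{j+1}}-x^{s_j}\|),$$
where the supremum is taken, separately for each trajectory, over all finite sets $s_0<s_1<\cdots$. For $\varphi(\delta)=\delta^p$ we write $V_p$. We shall use the gauge
$$\psi(\delta)=\frac{\delta^2}{\ln\ln\max(e^e,1/\delta)},\qquad\psi(0)=0.\tag{1}$$
It is increasing, $\psi(\delta)\le\delta^2$, and $\psi(2\delta)\le C\psi(\delta)$. A sequence with $V_\psi<\infty$ is a Cauchy sequence.

We call an adapted sequence $x^s\in D$ a *level quasi-Fejér sequence* if, with probability 1,
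$$\|x^{s+1}-y\|^2\le\|x^s-y\|^2-2\langle d^s,x^s-y\rangle+2\beta_s\|x^s-y\|+g_s\tag{2}$$
for all $y\in D$ with $F(y)\le F(x^s)$. Here $d^s$, $\beta_s\ge0$ and $g_s\ge0$ are $\mathcal F_{s+1}$-measurable, $\mathbf E_s\|d^s\|^2<\infty$, and $\mathbf E_sd^s=0$. The accumulated noise is $M^t=\sum_{s<t}d^s$.

In [1] the point $y$ ranges only over the set of solutions. That gives no control of the variation, since a sequence may spiral toward a solution as slowly as one likes. In (2) it ranges over the whole current sublevel set.

**LEMMA 1.** For every level quasi-Fejér sequence there is an adapted nondecreasing sequence $A_s$, with $A_0=0$, such that with probability 1
$$\|x^t-x^s\|\le\|M^t-M^s\|+\sqrt{A_t-A_s}\qquad\text{for all }s<t.\tag{3}$$
Moreover:

a) $A_\infty<\infty$ almost surely on the event
$$\sum_s\left(\beta_s+g_s+\mathbf E_s\|d^s\|^2\right)<\infty;\tag{4}$$

b) $\mathbf EA_\infty\le Cn^{18}\,\mathbf E\left(X+\sum_s\|d^s\|^2\right)$, where $X=\|x^0-x^*\|^2+(\sum_s\beta_s)^2+\sum_sg_s$.

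This lemma is proved in the next two sections.

**COROLLARY 1.** $V_\psi(x)<\infty$ almost surely on the event (4).

**COROLLARY 2.** $V_2(x)<\infty$ almost surely on the part of the event (4) where $\sum_s\ln\ln(s+16)\,\mathbf E_s\|d^s\|^2<\infty$.

Indeed, (3) gives $V_\psi(x)\le C(V_\psi(M)+A_\infty)$ and $V_2(x)\le2V_2(M)+2A_\infty$, so it suffices to consider $M$. We may assume that the relevant series of conditional variances is bounded by a constant: replace $d^s$ by zero from the first index at which its partial sum exceeds that constant.

We use Taylor's theorem [2]. For a standard Wiener process $w$ on an interval of length $T$, the supremum of $\sum\psi(|w(t_{j+1})-w(t_j)|)$ over partitions of mesh at most $h$ tends almost surely to $2T$ as $h\to0$. In particular, $w$ has finite $\psi$-variation on bounded intervals. By the Skorokhod representation [3, Theorem A.1], a real martingale that starts at zero and is bounded in $L^2$ has the law of $\{w(\tau_s)\}$, where the $\tau_s$ are nondecreasing and $\mathbf E\tau_\infty<\infty$. Applying this to each coordinate of $M$ proves Corollary 1. This use of the embedding goes back to Monroe [4].

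For Corollary 2 put $s_k=2^{2^k}$, $k\ge1$, and let $\widetilde M$ have the increments $\sqrt k\,d^s$ for $s_k\le s<s_{k+1}$. This martingale is bounded in $L^2$, so $V_\psi(\widetilde M)<\infty$. Take any partition. At most four of its increments begin before $s_1$, and these are bounded. The other increments of $M$ are of three kinds.

- Increments inside some $[s_k,s_{k+1}]$ of norm $\delta\ge1/s_{k+1}$ satisfy $\delta^2\le2\psi(\sqrt k\,\delta)$. Their squares sum to at most $2V_\psi(\widetilde M)$.
- The squares of the smaller increments inside $[s_k,s_{k+1}]$ sum to at most $1/s_{k+1}$.
- For each $k$, at most one increment begins in $[s_k,s_{k+1})$ and ends after $s_{k+1}$. Its square is at most $4\sup_{t\ge s_k}\|M^t-M^{s_k}\|^2$. By Doob's inequality, the sum of these bounds has mean at most $16\sum_k\sum_{s\ge s_k}\mathbf E\|d^s\|^2<\infty$.

This proves Corollary 2.

Now let $D$ be convex, let $\pi$ be the projection onto $D$, and let $F$ be convex on $R^n$, with subgradient $\hat F_x$. The method of [1] is
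$$x^{s+1}=\pi(x^s-\rho_s\gamma_s\xi^s),\qquad\mathbf E_s\xi^s=c_s\hat F_x(x^s)+m^s.\tag{5}$$
The numbers $\rho_s,\gamma_s,c_s\ge0$ and the vectors $x^s,\hat F_x(x^s),m^s$ are $\mathcal F_s$-measurable. The vector $\xi^s$ is $\mathcal F_{s+1}$-measurable, with $\mathbf E_s\|\xi^s\|<\infty$. We take $x^0\in D$; otherwise one starts from $x^1$. Put
$$u^s=\rho_s\gamma_s\xi^s,\quad a_s=\rho_s\gamma_sc_s,\quad b^s=\rho_s\gamma_sm^s,\quad d^s=u^s-\mathbf E_su^s,\quad M^t=\sum_{s<t}d^s.$$

In Theorem 1 of [1] the steps $\rho_s$ are nonrandom and $\mathbf E\|x^0\|^2<\infty$. Its hypotheses give, for nonrandom $\bar m_s$ and $l_s$,
$$\begin{gathered}\gamma_s^2\,\mathbf E_s\|\xi^s\|^2\le\bar\gamma^2,\qquad\gamma_s\le\gamma^*,\qquad\|m^s\|\le\bar m_s,\qquad c_s\ge l_s,\\ \sum\rho_s^2<\infty,\qquad\sum\rho_s\bar m_s<\infty,\qquad\sum\rho_sl_s=\infty,\end{gathered}\tag{6}$$
and they keep $\gamma_s$ away from zero along bounded trajectories. (The bound $\gamma^*$ and the existence of a solution are used in the proof there, although they are not listed.) The conclusion is that $x^s$ converges almost surely to a solution.

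The underlying convergence argument was generalized in [5, 6]. Almost sure rates for the values of $F$ were found in [7] for averaged iterates, and in [8, 9] for the last iterate. For the points $x^s$ themselves, rates are known under regularity assumptions on the problem [10]. Without such assumptions, the closest result is that of Neri, Pischke and Powell [11]. For general stochastic quasi-Fejér sequences, under a compactness assumption, they bound the time needed to meet one window in which the sequence oscillates little.

In the absence of noise, bounded steepest descent curves of convex functions have finite length [12, 13]. So do the trajectories of gradient descent with small steps on smooth convex functions having a minimum [14]. These bounds grow at least exponentially with $n$, and an exponential lower bound for the underlying class of self-contracted curves is announced in [15]. Under (6) the length may be infinite. The following theorem says what takes its place.

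**THEOREM 1.** Let $D\subset R^n$ be closed and convex, let the convex function $F$ attain its minimum over $D$ at $x^*$, and let $x^s$ be defined by (5). Denote by $\Omega_0$ the event
$$\sum_s\left[\|b^s\|+\mathbf E_s\min(\|u^s\|,\|u^s\|^2)\right]<\infty.\tag{7}$$

a) Inequality (3) holds with an adapted nondecreasing sequence $A_s$, $A_0=0$, which is almost surely bounded on $\Omega_0$.

b) If $\sigma^2=\mathbf E\left[\|x^0-x^*\|^2+(\sum\|b^s\|)^2+\sum\|u^s\|^2\right]$ is finite, this sequence can be chosen so that
$$\mathbf EA_\infty\le Cn^{18}\sigma^2 .$$

c) Almost surely on $\Omega_0$ we have $V_\psi(x)<\infty$, so that $x^s$ converges. Where also $\sum a_s=\infty$, the limit minimizes $F$ over $D$.

d) $V_2(x)<\infty$ almost surely on the part of $\Omega_0$ where
$$\sum_s\ln\ln(s+16)\,\mathbf E_s\min(\|u^s\|,\|u^s\|^2)<\infty.\tag{8}$$

Under the hypotheses of [1] we have $\sigma<\infty$, and $\Omega_0$ has probability 1. The trajectory is then bounded, and hence $\sum a_s=\infty$. Thus a)–c) hold, and c) contains the convergence assertion of [1]. Condition (8) then follows from $\sum\rho_s^2\ln\ln(s+16)<\infty$. The constant in b) does not depend on $F$ or $D$.

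We first prove b). If $y\in D$ and $F(y)\le F(x^s)$, then $\langle\hat F_x(x^s),x^s-y\rangle\ge0$. Also $\|x^{s+1}-y\|\le\|x^s-u^s-y\|$ and $u^s=a_s\hat F_x(x^s)+b^s+d^s$. Hence (2) holds with $\beta_s=\|b^s\|$ and $g_s=\|u^s\|^2$. Since $\mathbf E\|d^s\|^2\le\mathbf E\|u^s\|^2$, Lemma 1 gives b).

In the general case put $\bar u^s=u^s1\{\|u^s\|\le1\}$ and $\bar d^s=\bar u^s-\mathbf E_s\bar u^s$. Then (2) holds with the noise $\bar d^s$ and with
$$\beta_s=\|b^s\|+\|d^s-\bar d^s\|,\qquad g_s=\|u^s\|^2.$$
A nonnegative adapted series converges almost surely wherever the series of its conditional means converges. Therefore $\sum\min(\|u^s\|,\|u^s\|^2)<\infty$ on $\Omega_0$. Together with (7), this gives (4) for the new data.

Corollaries 1 and 2 now yield d) and the first assertion of c). Lemma 1 yields (3) for the noise $\bar d^s$, with some sequence $\bar A_s$. Let $B_t=\sum_{s<t}\|d^s-\bar d^s\|$. Since $B_t-B_s\le(B_t^2-B_s^2)^{1/2}$, assertion a) holds with $A_t=2(\bar A_t+B_t^2)$.

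Finally, for every $y\in D$,
$$2\sum_{s<t}a_s\langle\hat F_x(x^s),x^s-y\rangle\le\|x^0-y\|^2+\sum_{s<t}\left(g_s+2\beta_s\|x^s-y\|-2\langle\bar d^s,x^s-y\rangle\right).$$
On $\Omega_0$ the series $\sum\bar d^s$ and $\sum\langle\bar d^s,x^s\rangle$ converge, because their conditional variances are summable. So the left side is bounded above, for all $y$ simultaneously. If the limit of $x^s$ were not a solution, then for $y=x^*$ the scalar products on the left would eventually exceed a positive number. This is impossible when $\sum a_s=\infty$, and the theorem is proved.

**Note 1.** Theorem 1 also holds for continuously differentiable quasiconvex $F$, with $\hat F_x=\nabla F$, except that the limit $\bar x$ in c) is only asserted to be stationary: $\langle\nabla F(\bar x),y-\bar x\rangle\ge0$ for all $y\in D$. Indeed, the sign condition used to obtain (2) remains true. In the last step one takes a point $y$ that violates stationarity.

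**Note 2.** By (3) and Minkowski's inequality,
$$V_p(x)^{1/p}\le V_p(M)^{1/p}+A_\infty^{1/2}\qquad\text{for every }p\ge2.$$
Martingale estimates such as Lépingle's [16] therefore pass to the method. For exact subgradients and nonrandom data we obtain $V_2(x)\le Cn^{18}(\|x^0-x^*\|^2+\sum\|u^s\|^2)$.

**Note 3.** Take any $K$ nonoverlapping nonrandom windows of time. By b) and Doob's inequality, the squared diameters of the trajectory in these windows have total mean at most $Cn^{18}\sigma^2$. In one of the windows, therefore, the diameter exceeds $\varepsilon$ with probability at most $Cn^{18}\sigma^2/(K\varepsilon^2)$. For the method (5) this is a bound of the kind studied in [11], polynomial in all the parameters.

## COUNTING THE MOVES OF A GIVEN SIZE

This section is deterministic. We are given points $z_s\in R^n$, vectors $d_s$, numbers $g_s\ge0$, and real numbers $f_s$, called heights. Put
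$$\ell_s(y)=\|z_s-y\|^2-\|z_{s+1}-y\|^2-2\langle d_s,z_s-y\rangle+g_s.\tag{9}$$
This function is affine in $y$:
$$\ell_s(y')-\ell_s(y)=2\langle z_{s+1}-z_s+d_s,\;y'-y\rangle.\tag{10}$$
Thus two points at which $\ell_s\ge0$ control the motion along the line joining them. This is a quantitative form of part b) of the lemma in [1]. A similar device bounds the reflection term of a diffusion in a convex domain [17].

For an interval of integers $I=[a,b)$ put $G(I)=\sum_{s\in I}g_s$. Call $\nu\ge0$ a *noise bound* for $I$ if
$$\Big|\sum_{s\in I'}\langle d_s,z_s-y\rangle\Big|\le\nu\max_{s\in I}\|z_s-y\|\tag{11}$$
for all $y\in R^n$ and all subintervals $I'\subset I$. Letting $y$ tend to infinity gives $\|\sum_{I'}d_s\|\le\nu$. The sum of noise bounds for adjacent intervals is a noise bound for their union.

One noise bound for $I$ is
$$\nu(I)=8\max_{t\in I}\Big|\sum_{s=a}^t\frac{\langle d_s,z_s-z_a\rangle}{\max_{a\le k\le s}\|z_k-z_a\|}\Big|+2\max_{t\in I}\Big\|\sum_{s=a}^td_s\Big\|,\tag{12}$$
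where $0/0=0$. To check this, write $z_s-y=(z_s-z_a)+(z_a-y)$ and apply summation by parts to the first term. The denominators in (12) are nondecreasing and at most $2\max_I\|z_s-y\|$.

Suppose that $\ell_s(y)\ge0$ throughout $I$, and let $\nu$ be a noise bound for $I$. Then
$$\max_{a\le s\le b}\|z_s-y\|\le h,\qquad\sum_{s\in I}\ell_s(y)\le h^2,\qquad\text{where }h=\|z_a-y\|+2\nu+\sqrt{G(I)}.\tag{13}$$
Indeed, denote the maximum by $Z$. Summation of (9) bounds both $Z^2$ and $\sum_I\ell_s(y)$ by $\|z_a-y\|^2+2\nu Z+G(I)$, and (13) follows.

Fix $\varepsilon>0$ and an initial time $t_0$. Let $t_j$ be the first time after $t_{j-1}$ at which $\|z_t-z_{t_{j-1}}\|>\varepsilon$. We call $t_1,t_2,\ldots$ the *cuts* and $I_j=[t_{j-1},t_j)$ the *pieces*.

**LEMMA 2.** Suppose that the points $z_s$, $t_0\le s\le t_N$, form a set of diameter at most $\Delta$, and that $\ell_s(z_t)\ge0$ whenever $s,t\in[t_0,t_N)$ and $f_t\le f_s$. Let $\mu_1,\ldots,\mu_N\ge0$ be such that $G(I_j)\le\mu_j$ and such that $(\mu_a+\cdots+\mu_j)^{1/2}$ is a noise bound for $I_a\cup\cdots\cup I_j$ whenever $a\le j$. Then, with an absolute constant $C_1\ge1$,
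$$N\varepsilon^2\le C_1n\Big(\Delta^2+\sum_{j=1}^N\mu_j\Big).\tag{14}$$

For the proof put $p_j=z_{t_j}$ and $v_j=p_j-p_{j-1}+\sum_{I_j}d_s$. Let $y_j$ be a point of least height among the $z_s$, $s\in I_j$, and let $\lambda_j$ be its height. Summing $\ell_s(y_j)\ge0$ from the time of $y_j$ to the end of the piece gives
$$\|p_j-y_j\|^2\le4\varepsilon\sqrt{\mu_j}+\mu_j.\tag{15}$$
Also, $\ell_s(z_s)\ge0$ means that $\|z_{s+1}-z_s\|^2\le g_s$. Hence $\varepsilon<\|p_j-p_{j-1}\|\le\varepsilon+\sqrt{\mu_j}$.

Call $j<N$ *good* if $\mu_j,\mu_{j+1}\le10^{-6}\varepsilon^2$. At most $1+C\varepsilon^{-2}\sum\mu_j$ indices are not good, and $\varepsilon\le\Delta$ if $N\ge1$. It is therefore enough to estimate the number $N'$ of good indices.

For good $j$, both $\|p_j-y_j\|$ and $\|p_{j+1}-y_{j+1}\|$ are at most $\varepsilon/10$. The vectors $w_j=y_{j+1}-y_j$ and $v_{j+1}$ thus lie within $\varepsilon/5$ of $p_{j+1}-p_j$, so that
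$$\|w_j\|\le2\varepsilon,\qquad\|v_{j+1}\|\le2\varepsilon,\qquad\langle v_{j+1},w_j\rangle\ge\varepsilon^2/2.$$
Furthermore, $\lambda_{j+1}<\lambda_j$. Otherwise (13), applied on $I_{j+1}$ with $y=y_j$, would give $\|p_{j+1}-p_j\|<\varepsilon$.

For any $j$ let $\Lambda_j=\{a,\ldots,j\}$ be the longest run of indices ending at $j$ on which $\lambda_i\ge\lambda_j$. If $i\in\Lambda_j$, then $\Lambda_i\subset\Lambda_j$. Consequently $\Lambda_j\setminus\{j\}$ is a disjoint union of runs $\Lambda_i$, and so is $\{1,\ldots,N\}$.

Put $\mu_0=\Delta^2$ and $\theta_j=\sum_{i\in\Lambda_j}(\mu_{i-1}+\mu_i)$. We claim that the diameter $\Delta_j$ of the path on $[t_{a-1},t_j]$ satisfies
$$\varepsilon<\Delta_j\le C\sqrt{\theta_j}.\tag{16}$$
The first inequality is clear, and so is the second when $a=1$. When $a>1$ we have $\lambda_{a-1}<\lambda_j$, so (13) applies with $y=y_{a-1}$. Together with (15) it gives
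$$\Delta_j\le2\big(4\Delta_j\sqrt{\theta_j}+\theta_j\big)^{1/2}+6\sqrt{\theta_j},$$
which proves (16).

Let $j$ be good. Then $\ell_s(y_j)$ and $\ell_s(y_{j+1})$ are both nonnegative on $[t_{a-1},t_j)$, and both points lie within $2\Delta_j$ of $p_{a-1}$. By (10), (13) and (16),
$$\sum_{i\in\Lambda_j}|\langle v_i,w_j\rangle|\le C\theta_j.\tag{17}$$

We now use the determinant argument of least squares theory [18], in a form adapted to nested runs. For $\theta>0$ and a positive semidefinite matrix $\Gamma$ put
$$\Phi(\theta,\Gamma)=\theta\ln\det(\mathrm{Id}+\Gamma/\theta).$$
This function is concave and positively homogeneous, and hence superadditive. It is nondecreasing in $\theta$. For a set of indices $\Lambda$, let $\Gamma(\Lambda)$ be the sum of $v_{i+1}v_{i+1}^T$ over the good $i\in\Lambda$.

For good $j$ put $H=\theta_j\mathrm{Id}+\Gamma(\Lambda_j\setminus\{j\})$. Every vector occurring in $H$ has its index in $\Lambda_j$ and norm at most $2\varepsilon$. So (17) gives $w_j^THw_j\le C\varepsilon^2\theta_j$, whence
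$$v_{j+1}^TH^{-1}v_{j+1}\ge\frac{\langle v_{j+1},w_j\rangle^2}{w_j^THw_j}\ge\frac{c\varepsilon^2}{\theta_j}.$$
Since $\varepsilon^2\le C\theta_j$ by (16), we obtain
$$\Phi(\theta_j,\Gamma(\Lambda_j))-\Phi(\theta_j,\Gamma(\Lambda_j\setminus\{j\}))=\theta_j\ln\left(1+v_{j+1}^TH^{-1}v_{j+1}\right)\ge c\varepsilon^2.$$
By superadditivity and induction on $j$, the quantity $\Phi(\theta_j,\Gamma(\Lambda_j))$ is at least $c\varepsilon^2$ times the number of good indices in $\Lambda_j$. With $\theta=2\sum_{i=0}^N\mu_i$ it follows that
$$cN'\varepsilon^2\le\Phi(\theta,\Gamma(\{1,\ldots,N\}))\le n\theta\ln\Big(1+\frac{4N'\varepsilon^2}{n\theta}\Big)\le2\sqrt{n\theta N'\varepsilon^2}.$$
Thus $N'\varepsilon^2\le Cn\theta$, and Lemma 2 is proved.

To produce the numbers $\mu_j$ we use the dyadic splitting of Rademacher and Menshov.

**LEMMA 3.** Suppose that on an interval $W$ the path has diameter at most $\Delta$, where $\Delta\ge\varepsilon$, and that $\ell_s(z_t)\ge0$ whenever $s,t\in W$ and $f_t\le f_s$. Divide $W$ into pieces, starting from its left end, and let $N$ be the number of cuts in $W$. Put $l^*=\lceil\log_2(2C_1n\Delta^2/\varepsilon^2)\rceil$. For each $l=0,\ldots,l^*$ join the pieces into consecutive *groups* of $2^l$, the last group being possibly incomplete. Let $Q(W,\varepsilon)$ be the sum of $\nu(I)^2$ over all these groups $I$. Then
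$$N\varepsilon^2\le Cn\left(\Delta^2+G(W)+l^*Q(W,\varepsilon)\right).\tag{18}$$

Indeed, consider a group of $2^{l^*}$ pieces, each of which ends at a cut in $W$. Any run of its pieces is a union of at most $2l^*$ groups. By the Cauchy–Schwarz inequality, Lemma 2 applies with $\mu_j=G(I_j)+2l^*\sum\nu(I)^2$, the sum being over the groups that begin with $I_j$. By the choice of $l^*$, the term $C_1n\Delta^2$ is at most half the left side of (14). Hence $2^{l^*}\varepsilon^2\le2C_1n\sum\mu_j$. We add these inequalities over all such groups. Fewer than $2^{l^*}$ cuts remain, and $2^{l^*}\varepsilon^2\le4C_1n\Delta^2$. This proves (18).

## SUCCESSIVE REDUCTION OF THE DIMENSION

We now prove Lemma 1 by removing one direction at a time. Recursion on the dimension is used for other purposes in [15] and [19]. Carried out directly, it would lose a constant factor at each of the $n$ stages; Lemma 3 prevents this. The parameter $\eta\in(0,1/2]$ will be chosen at the end, and until then no constant depends on it.

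**1. Construction of the Blocks.** We define nested partitions of the time axis into *blocks* of orders $0,1,\ldots,n$. A block of order $i$ carries three objects:

- a closed set $U\subset D$ containing all its points $x^s$;
- a point $q$ minimizing $F$ over $U$;
- an orthogonal projector $P$ of rank $n-i$.

The only block of order 0 is $[0,\infty)$, with $U=D$, $q=x^*$, $P=\mathrm{Id}$.

A block $I$ of order $i-1$ with data $(U,q,P)$ is divided as follows. A block $J$ of order $i$ beginning at time $\tau\in I$ has the radius and the set
$$r=\|P(x^\tau-q)\|,\qquad U'=\{y\in U:\|P(y-x^\tau)\|\le\eta r\}.\tag{19}$$
It lasts as long as $s\in I$ and $x^s\in U'$, and then the next block begins. The set $U'$ is compact, since the sets of order 1 are. Let $q'$ minimize $F$ over $U'$.

If $r>0$, let $e$ be the unit vector in the direction of $P(q'-q)$; note that $\|P(q'-q)\|\ge r/2$. If $r=0$, let $e$ be any unit vector in the range of $P$. The data of $J$ are $(U',q',P-ee^T)$.

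All choices are made measurably, for instance by taking the lexicographically least candidate. Write $r_s^i,e_s^i,U_s^i,q_s^i,P_s^i$ for the data of the block of order $i$ containing $s$. These are determined by $x^0,\ldots,x^s$, as is the indicator $\chi_s^i$ that this block begins at $s$. By (19),
$$\begin{gathered}|\langle y-y',e_s^i\rangle|\le2\eta r_s^i\quad(y,y'\in U_s^i),\qquad r_s^{i+1}\le2\eta r_s^i,\\ \tfrac12r_s^i\le\|P_s^{i-1}(x^s-q_s^{i-1})\|\le2r_s^i.\end{gathered}\tag{20}$$

**2. Proof of Inequality (3).** Put $\kappa_s^i=\langle x^{s+1}-x^s+d^s,e_s^i\rangle$ and
$$A_{s+1}-A_s=\sum_{i=1}^n\Big[2\eta r_s^i|\kappa_s^i|+8\chi_{s+1}^i\big((r_s^i)^2+(r_{s+1}^i)^2\big)\Big].\tag{21}$$
Given $s<t$, let $m$ be the largest order for which $s$ and $t$ lie in the same block. For $1\le i\le m$ the data $e^i,r^i$ are constant on $[s,t]$, and
$$\langle x^t-x^s,e^i\rangle=-\langle M^t-M^s,e^i\rangle+\sum_{k=s}^{t-1}\kappa_k^i.$$
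By (20) the left side is at most $2\eta r^i$ in absolute value. The minimum of two nonnegative numbers is at most their geometric mean, so
$$|\langle x^t-x^s,e^i\rangle|\le|\langle M^t-M^s,e^i\rangle|+\Big(2\eta r^i\sum_{k=s}^{t-1}|\kappa_k^i|\Big)^{1/2}.$$

The remaining component $P^m(x^t-x^s)$ vanishes if $m=n$. Otherwise its squared norm is at most $8(r_s^{m+1})^2+8(r_t^{m+1})^2$. Both terms occur in $A_t-A_s$, because $s$ and $t$ lie in different blocks of order $m+1$. The vectors $e^1,\ldots,e^m$ are orthonormal, so the triangle inequality in $R^{m+1}$ gives (3).

**3. The Noise Terms.** On each block $I$ of order $i<n$, with data $(U,q,P)$, we apply the notation of the preceding section to
$$z_s=P(x^s-q),\qquad d_s=Pd^s,\qquad f_s=F(x^s).$$
The same $P$ and $q$ are used for the point reached by the last step of $I$. We call this the path of order $i$.

Divide $I$ into consecutive *rings*. A ring beginning at $\tau$ has radius $R=\|z_\tau\|$, and it lasts as long as $s\in I$ and $R/2\le\|z_s\|\le2R$. Put $L=\lceil2n\log_2(1/\eta)\rceil+3$. For the paths of order $i$ we consider the following partitions of the time axis:

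- the blocks of order $i$;
- the blocks of order $i+1$;
- the rings;
- for each $k=1,\ldots,L$ and each $l\le l^*$, the groups of Lemma 3, formed in every ring with $\Delta=4R$ and $\varepsilon=2^{-k}R$. Rings with $R=0$ are left undivided.

Here $l^*$ depends only on $n$ and $k$, and $l^*\le CL$. Over all orders there are thus at most $CnL^2$ partitions. Let $Q$ be the sum of $\nu(\cdot)^2$ over all intervals of all these partitions.

The endpoints of these intervals are stopping times. The sums in (12) are therefore martingales, with increments of norm at most $\|d^s\|$. By Doob's inequality, each partition contributes at most $C\,\mathbf E\sum\|d^s\|^2$ to $\mathbf EQ$. Hence
$$\mathbf EQ\le CnL^2\,\mathbf E\sum_s\|d^s\|^2.\tag{22}$$
The same argument applies if in (12) we keep the paths and the intervals but multiply $d^s$ by the indicator of $\sum_{k\le s}\mathbf E_k\|d^k\|^2\le K$. Letting $K\to\infty$ shows that $Q<\infty$ almost surely on the event (4).

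The rest of the proof concerns a single trajectory, and bounds $A_T$ by a multiple of $X+Q$. Freeze the trajectory at time $T$, setting $x^s=x^T$, $d^s=0$ and $\beta_s=g_s=0$ for $s\ge T$. This preserves (2) and $A_T$, and it does not increase $X$ or $Q$. We may therefore assume that all the sums below are finite.

**4. The Projected Sequences.** Put
$$S=\max_s\|x^s-x^*\|,\qquad g_s^0=g_s+6S\beta_s,\qquad g_s^i=g_s^{i-1}+4\eta r_s^i|\kappa_s^i|.$$
With $P=P_s^i$, define
$$\ell_s^i(y)=\|P(x^s-y)\|^2-\|P(x^{s+1}-y)\|^2-2\langle d^s,P(x^s-y)\rangle+g_s^i.$$
This is the function (9) for the path of order $i$ and the errors $g_s^i$, evaluated at $P(y-q_s^i)$. We claim that
$$\ell_s^i(y)\ge0\qquad\text{if }y\in U_s^i,\quad\|y-x^*\|\le2S,\quad F(y)\le F(x^s).\tag{23}$$
For $i=0$ this follows from (2). For $y\in U_s^i$ and $e=e_s^i$, (20) gives
$$\ell_s^i(y)-\ell_s^{i-1}(y)=2\langle x^s-y,e\rangle\kappa_s^i+\langle x^{s+1}-x^s,e\rangle^2+4\eta r_s^i|\kappa_s^i|\ge0,$$
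and (23) follows by induction. The restriction $\|y-x^*\|\le2S$ holds for all points of the trajectory and for all the points $q_s^i$.

Apply (13) to the path of order 0 and the point $x^*$. This gives $S^2\le C(X+Q+S\sum\beta_s)$, whence
$$S^2+\sum_sg_s^0\le C(X+Q).\tag{24}$$

Put $G=\sum_sg_s^n$. Call $\eta r$ the *size* of a block of radius $r$, and let $\Theta$ be the sum of the squared sizes of all blocks of orders $1,\ldots,n$. By (21),
$$A_T\le G+16\eta^{-2}\Theta.\tag{25}$$

By (23), the function $\ell_s^{i-1}$ is nonnegative at both $q_s^{i-1}$ and $q_s^i$. So (10) and the definition of $e_s^i$ give
$$r_s^i|\kappa_s^i|\le\ell_s^{i-1}(q_s^{i-1})+\ell_s^{i-1}(q_s^i).$$
Using (13), sum the first term over each block of order $i-1$ and the second over each block of order $i$. In each case the initial distance is at most the size of the block, or at most $S$ for order 0. Summing also over $i$, we obtain
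$$G\le\sum_sg_s^0+C\eta\,(S^2+\Theta+nG+Q).$$
If $n\eta$ is less than a suitable absolute constant, then by (24)
$$G\le C(X+Q+\eta\Theta).\tag{26}$$

**5. The Sizes of the Blocks.** Call a ring *marked* if it belongs to the path of order 0, or if it belongs to a block of positive order and radius $r$ and has $R\le4\eta^2r$.

Let $W$ be a ring of radius $R$, and put $\omega(W)=2\nu(W)+(\sum_{s\in W}g_s^n)^{1/2}$. Suppose that another ring of the same block follows it, with radius $R'$. By (13), applied to the point $q$, we have $R'\le R+\omega(W)$. Hence either $R'<R/2$, or $2R<R'\le2\omega(W)$.

Now let $W$ be marked. In the first case the following ring is also marked. In the second case the next marked ring of the block, if there is one, has radius at most $R'$. So the next marked ring always has radius at most $\max(R/2,2\omega(W))$. The first marked ring of a block has radius at most $4\eta^2r$, or at most $S$ for order 0. Adding the squares, we find
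$$\sum_{\text{marked}}R^2\le C(S^2+\eta^2\Theta+nG+Q).\tag{27}$$

By (20), the blocks that come last in their parent block contribute at most $S^2+4\eta^2\Theta$ to $\Theta$. Consider any other block $J=[\tau,\tau')$, of order $i$ and positive radius, and write $r^j=r_\tau^j$. The time $\tau'$ lies in the parent of $J$, and
$$\|P_\tau^{i-1}(x^{\tau'}-x^\tau)\|>\eta r^i.$$
Let $j\le i$ be the largest index such that $j=1$ or $r^j\le\eta^2r^{j-1}$. Then $\eta^{2n-2}r^j\le r^i\le r^j$.

Assign $J$ to the ring $W$ of the path $z$ of order $j-1$ that contains $\tau$. By (20), its radius satisfies $r^j/4\le R\le4r^j$. Thus $W$ is marked, and
$$\tfrac12\eta^{2n}R\le\eta r^i\le2R,\qquad\|z_{\tau'}-z_\tau\|>\eta r^i.$$
The last inequality holds because the range of $P_\tau^{j-1}$ contains that of $P_\tau^{i-1}$.

Fix $W$ and $i$. Among the blocks of order $i$ assigned to $W$, at most one has $\tau'\notin W$, and its size is at most $2R$. Each of the others has its size in $(2\varepsilon_k,4\varepsilon_k]$ for some $k\in\{1,\ldots,L\}$, where $\varepsilon_k=2^{-k}R$. The interval $(\tau,\tau']$ then contains a cut of $W$ at the scale $\varepsilon_k$, and these intervals are disjoint.

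Lemma 3 is applicable by (23). It shows that the squared sizes of the blocks of order $i$ assigned to $W$ sum to at most
$$CnL\Big(R^2+\sum_{s\in W}g_s^n+\sum_{k=1}^LQ(W,\varepsilon_k)\Big).$$
We sum over $i$ and over all marked rings, and use (27), (24) and (26):
$$\Theta\le Cn^2L\,(S^2+\eta^2\Theta+nG+Q)\le Cn^3L\,(X+Q+\eta\Theta).\tag{28}$$

**6. Choice of the Parameter.** Take $\eta=\eta_0n^{-5}$, where $\eta_0$ is a sufficiently small absolute constant. Then (26) is valid. Since $L\le Cn\ln(1/\eta)$, the coefficient of $\Theta$ on the right of (28) is at most $1/2$. For this choice $L\le Cn\ln2n$, and so $\Theta\le Cn^4(\ln2n)(X+Q)$. By (25) and (26), letting $T\to\infty$, we get
$$A_\infty\le Cn^{14}(\ln2n)(X+Q).$$
On the event (4) both $X$ and $Q$ are almost surely finite, which proves a). Assertion b) follows from (22), since $n^{17}\ln^32n\le Cn^{18}$. Lemma 1 is proved.

## EXACTNESS OF THE ESTIMATES

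In the following examples $D=R^n$, $m^s=0$, $c_s=\gamma_s=1$, and all the hypotheses of Theorem 1 of [1] hold.

**THEOREM 2.** a) Let $\varphi\ge0$ be continuous, with $\varphi(\delta)/\psi(\delta)\to\infty$ as $\delta\to0$. There is an example with $n=1$ in which $V_\varphi(x)=\infty$ almost surely.

b) Let $\rho_s$ be nonrandom and nonincreasing, with $\sum\rho_s=\infty$, $\sum\rho_s^2<\infty$ and $\sum\rho_s^2\ln\ln(s+16)=\infty$. There is an example with these steps, with $n=1$ and $|\xi^s|\le1$, in which $V_2(x)=\infty$ almost surely.

c) For every $n\ge2$ there is an example without noise in which (3) forces $A_\infty\ge(n-1)\sigma^2$.

In a) and b) we take $F=0$ and $x^0=0$.

For a), Taylor's theorem shows that a Wiener process $w$ has infinite $\varphi$-variation on each interval $[1-2^{-k},1-2^{-k-1}]$, $k\ge0$. By continuity, this interval has a uniform grid of at least $2^{k+1}$ cells on which the variation exceeds $k$ with probability at least $1-2^{-k}$. List all the grid points as $t_0<t_1<\cdots$, and put
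$$\rho_s=\sqrt{t_{s+1}-t_s},\qquad\xi^s=\frac{w(t_s)-w(t_{s+1})}{\rho_s}.$$
The $\xi^s$ are independent standard normal variables, $\sum\rho_s^2=1$, and $\sum\rho_s=\infty$. Since $x^s=w(t_s)$, the Borel–Cantelli lemma gives a).

For b) we use the theorem of Lewko and Lewko [20]. For independent identically distributed variables with mean 0, variance 1 and a finite moment of order greater than 2, the square variation of the first $N$ partial sums is almost surely asymptotic to $2N\ln\ln N$.

Put $\xi^0=0$. For $2^k\le s<2^{k+1}$ put $\xi^s=\pm\rho_{2^{k+1}}/\rho_s$, with independent fair signs. The square variations of $x$ on the intervals $[2^k,2^{k+1}]$ are independent. For large $k$, the $k$-th of them is at least $2^k\rho_{2^{k+1}}^2\ln k$ with probability at least $1/2$. These numbers have an infinite sum, because the steps are monotone. This proves b).

The example for c) is in the spirit of Baillon's [21]. Join the coordinate vectors $e_1,e_2,\ldots,e_n$ successively by quarter circles. Choose distinct points $p_0=e_1,\ldots,p_N=e_n$ in order along this curve, including all the $e_i$, so densely that $\sum\|p_{i+1}-p_i\|^2\le1$. For fixed $j$, the product $\langle p_j,p_i\rangle$ is nondecreasing in $i\le j$. Put
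$$F(x)=\max\Big\{0,\ \max_{i<N}\alpha_i\langle x,p_i-p_{i+1}\rangle\Big\},\qquad x^*=0.$$
At $p_j$ the terms with $i<j$ are nonpositive, and the term with $i=j$ is positive. Choose $\alpha_{N-1},\ldots,\alpha_0>0$, in this order, so that the $j$-th term is the largest at $p_j$.

Starting from $p_0$, the method with $\xi^j=\alpha_j(p_j-p_{j+1})$ and $\rho_j=1/\alpha_j$ then visits $p_0,\ldots,p_N$. The last of these points is a solution, and from there on we take $\xi^s=0$ and $\rho_s=1/s$. We have $\sigma^2\le2$, whereas (3) gives $A_\infty\ge\sum\|e_{i+1}-e_i\|^2=2(n-1)$. The theorem is proved.

**Note 4.** Let the steps be nonrandom and nonincreasing, with $\sum\rho_s=\infty$ and $\sum\rho_s^2<\infty$. By Theorems 1 and 2, the square variation is almost surely finite in every problem satisfying the hypotheses of [1] if and only if $\sum\rho_s^2\ln\ln(s+16)<\infty$.

**Note 5.** The coefficient 1 of $\|M^t-M^s\|$ in (3) cannot be decreased. In example b) we have $x=-M$, so a smaller coefficient would force $V_2(x)<\infty$.

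## CONCLUSION

The hypotheses of [1] imply that, up to a term of finite square variation, the iterates move no farther than the accumulated noise. The proof of this uses only inequality (2), so Lemma 1 and its corollaries apply to any other method that satisfies it.

The exponent 18 has not been optimized. By Theorem 2 the best exponent is at least 1, and its value remains open. In particular, the estimate in Theorem 1b) has no dimension-free counterpart in Hilbert space. Our estimates bound the total oscillation of the trajectory; they do not give a rate at which $x^s$ approaches its limit.

## LITERATURE CITED

1. Yu. M. Ermol'ev, "On the method of generalized stochastic gradients and quasi-Féjer sequences," Kibernetika, 5, no. 2, 73–84, 1969.
2. S. J. Taylor, "Exact asymptotic estimates of Brownian path variation," Duke Math. J., 39, 1972.
3. P. Hall and C. C. Heyde, Martingale Limit Theory and Its Application, Academic Press, New York, 1980.
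4. I. Monroe, "On the γ-variation of processes with stationary independent increments," Ann. Math. Statist., 43, 1972.
5. H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in: Optimizing Methods in Statistics, Academic Press, New York, 1971.
6. P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," SIAM J. Optim., 25, 2015.
7. O. Sebbouh, R. M. Gower, and A. Defazio, "Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball," arXiv:2006.07867.
8. J. Liu and Y. Yuan, "On almost sure convergence rates of stochastic gradient methods," arXiv:2202.04295.
9. W. Ou, A. Paudice, and X. Wang, "Nearly tight almost sure convergence rates for the last iterate of SGD," arXiv:2611.24151.
10. N. Pischke and T. Powell, "Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces," arXiv:2605.06129.
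11. M. Neri, N. Pischke, and T. Powell, "Generalized fluctuation bounds for stochastic algorithms in the presence of compactness," arXiv:2602.22741.
12. P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," Geom. Dedicata, 38, 1991.
13. A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," arXiv:1211.3227.
14. C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089.
15. C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee, "A nearly-linear bound for chasing nested convex bodies," arXiv:1806.08865.
16. D. Lépingle, "La variation d'ordre p des semi-martingales," Z. Wahrscheinlichkeitstheorie verw. Gebiete, 36, 1976.
17. H. Tanaka, "Stochastic differential equations with reflecting boundary condition in convex regions," Hiroshima Math. J., 9, 1979.
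18. T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," Ann. Statist., 10, 1982.
19. E. Stepanov and Y. Teplitskaya, "Self-contracted curves have finite length," J. London Math. Soc., 96, 2017.
20. A. Lewko and M. Lewko, "An exact asymptotic for the square variation of partial sum processes," Ann. Inst. H. Poincaré Probab. Statist., 51, 2015.
21. J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," J. Funct. Anal., 28, 1978.
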